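\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newenvironment{prevproof}[2]{\noindent {\em Proof of {#1}~\ref{#2}:}}{$\hfill\qed$\vskip \belowdisplayskip}

\title{HOGWILD!-Gibbs Is Backward Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous Gibbs sampling does not sample from its target. On discrete graphical models satisfying Dobrushin's condition, it is known to have small bias on marginals, Lipschitz functions and low-degree polynomials~\cite{DOR16,DDJ18}. We ask what kind of distribution it does sample from. Under the same condition, for bounded interactions on an arbitrary graph, we show that its output is an exact sample from a nearby model. Let $n$ be the number of variables and $\tau$ the contention. Then the conditional probabilities of each variable, given \emph{any} assignment to the others, are correct up to a factor $1\pm O(\tau/n)$, and the influences at each node change by $O(\tau/n)$ in total. The rate is optimal. It holds for delays as long as a constant fraction of a sweep, where the output can be nearly singular with respect to the target. Hence the output law itself satisfies Dobrushin's condition and a dimension-free log-Sobolev inequality, queries conditioned on arbitrary evidence have small relative error, and every event, however rare, has the right probability up to a factor $e^{O(\tau)}$. The proof reverses time and integrates out the run one step at a time, in a norm that controls discrete derivatives of all orders.
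\end{abstract}

\section{Introduction}
\label{sec:intro}

Gibbs sampling updates one variable at a time, and each update is supposed to see all earlier ones. The simplest way to run it on many processors is to drop this requirement and let every processor work with whatever values it finds in memory. Smola and Narayanamurthy~\cite{SN10} used this strategy for topic models. It is now called HOGWILD!-Gibbs, after the lock-free gradient method of Niu et al.~\cite{NRRW11}. Stale reads also arise in probabilistic hardware, where communication delays can be comparable to the time needed to update every variable once~\cite{A26,Z26}.

\begin{algorithm}[H]
\KwIn{Distribution $\pi$ on $S^n$, initial configuration $Y_0$}
\For{$t=1$ \KwTo $T$}{
Pick a uniformly random node $I_t$\;
Read $v_j=Y_{j,\max(t-1-\tau_{j,t},\,0)}$ for each $j$, with delays $\tau_{j,t}$ set by the machine\;
Obtain $Y_t$ from $Y_{t-1}$ by writing a sample from $\pi_{I_t}(\cdot\mid v)$ to node $I_t$\;
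}
\caption{HOGWILD!-Gibbs, with time measured in writes}
\label{alg:hog}
\end{algorithm}

Stale reads break detailed balance, so the output is biased. Johnson et al.~\cite{JSW13} analyze the mean and covariance of the output for Gaussian targets, and Terenin et al.~\cite{TSD15} study a corrected algorithm. For discrete models satisfying Dobrushin's condition, De Sa et al.~\cite{DOR16} show that an event on $k$ variables suffers an additive error $O(k\tau/n)$, where $\tau$ bounds the mean delay. Daskalakis, Dikkala and Jayanti~\cite{DDJ18} ask whether functions of \emph{all} the variables can be trusted. They couple the sequential and asynchronous samplers within expected Hamming distance $O(\tau\log n)$. For constant $\tau$, they deduce that the bias of a low-degree polynomial of an Ising model is of lower order than its standard deviation.

In the language of numerical analysis, these are bounds on the \emph{forward} error of particular statistics. They say little about the output as a probabilistic model. The uniform distributions on all binary strings and on strings of even parity can be coupled within Hamming distance one, and they agree on all polynomials of degree less than $n$. Yet each variable is independent of the rest in the first, and determined by the rest in the second. Even a small total variation distance would leave rare events uncontrolled, and with them all probabilities conditioned on unlikely evidence.

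\paragraph{Our Results.}
We give a \emph{backward} error analysis in the sense of Wilkinson~\cite{Wil63}: the faulty computation returns the exact answer to a slightly different problem. We work with models of bounded order and width that satisfy Dobrushin's condition (Definition~\ref{def:admissible}). The graph may be sparse or dense, and the delays need only a finite mean, in the sense of Section~\ref{sec:asynch}. Let $\mu$ be the law of the output. For all $1\le\tau\le cn$, where $c>0$ does not depend on $n$, we show the following.

\begin{itemize}
\item The function $\log(\mu/\pi)$ is an interaction of total strength $O(\tau/n)$ at every node, uniformly over all configurations. See Theorem~\ref{thm:main}. This holds in the long run from any start, and after $O(\tau n\log n)$ steps if no delay exceeds $n$. For Ising models, $O(n\log(n/\tau))$ steps suffice if the interactions are switched on gradually during the first $O(n)$ steps.

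\item Consequently, every one-node conditional probability of $\mu$ is within a factor $1\pm O(\tau/n)$ of that of $\pi$. The two influence matrices differ by $O(\tau/n)$ in every absolute row and column sum. So $\mu$ itself satisfies Dobrushin's condition, and a log-Sobolev inequality whose constant depends on neither $n$ nor $\tau$. See Corollary~\ref{cor:model}.

\item A query on $k$ variables, given any evidence on any number of others, is correct up to a factor $e^{O(k\tau/n)}$. Every event is correct up to a factor $e^{O(\tau)}$, which is a constant on a fixed machine. For $\tau\le\sqrt n$, \emph{every} function has bias at most $O(\tau/\sqrt n)$ times its standard deviation. See Corollaries~\ref{cor:evidence} and~\ref{cor:events}.

\item The rate $\tau/n$ is optimal (Theorem~\ref{thm:lower}). In the same example, $\mu$ and $\pi$ are nearly singular once $\tau\gg\sqrt n$. Thus the results apply far beyond the range in which the output can be close to the target in total variation.
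\end{itemize}

Unlike~\cite{DDJ18}, we assume bounded interactions, and we restrict how delays at different times are correlated. Neither assumption can simply be dropped; see Sections~\ref{sec:prelims} and~\ref{sec:lower}. We do not know whether $O(n\log n)$ steps suffice from an arbitrary start when $\tau$ grows with $n$.

The closest conclusion that we know of is due to Dai Pra, Scoppola and Scoppola~\cite{DSS12}. They design a reversible, synchronous parallel sampler whose stationary law is an explicit tilt of $\pi$, and they check Dobrushin's condition from the formula. HOGWILD!-Gibbs has no such formula, and its sequence of configurations is not a Markov chain. Lin, Liu and Smith~\cite{LLS23} and Lin, Smith and Zhao~\cite{LSZ26} bound the distance to the target for approximate Gibbs samplers. Their general theorems assume either that the perturbed stationary law has Gibbs structure, or that the updates are memoryless with small error. Gibbs structure has been proved for irreversible lattice dynamics by space-time cluster expansions, at high noise or weak coupling~\cite{LMS90,MN02}, and also for weakly interacting diffusions with memory~\cite{RR14}. Those expansions perturb around independent sites. We need the whole Dobrushin regime, on graphs of unbounded degree.

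Our proof starts from a time-reversal identity of a kind that is standard in nonequilibrium statistical mechanics and in annealed importance sampling~\cite{MN10,Nea01}. It writes $\mu/\pi$ as the expectation of a product of likelihood ratios along a sequential run. We integrate out this run step by step and follow the logarithm of the result with a majorant polynomial, a method that we borrow from Brydges and Kennedy~\cite{BK87}. Two points make this work. First, Dobrushin's contraction~\cite{Dob68} extends to derivatives of all orders, with enough slack to absorb the nonlinear terms; higher-order Dobrushin estimates go back to Gross~\cite{Gro81}. Second, we represent updates with outstanding reads by formal nilpotent variables. As a result we never condition on an unfavorable schedule, even though $\Theta(n)$ updates may be outstanding at once.

\section{The Model and Preliminaries}
\label{sec:prelims}

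The nodes are $[n]=\{1,\dots,n\}$ with $n\ge2$, and they take values in a finite set $S$. We write $x^{i\leftarrow a}$ for $x$ with node $i$ set to $a$. We write $\pi_i(a\mid x)$ for the conditional probability of the value $a$ at node $i$ given the other coordinates of $x$. It does not depend on $x_i$.

\begin{definition}[Influence]
The influence $I_\pi(j,i)$ is the largest total variation distance between $\pi_i(\cdot\mid x)$ and $\pi_i(\cdot\mid x')$ over configurations $x,x'$ that differ only at node $j$.
\end{definition}

\begin{definition}[Admissible Models]
\label{def:admissible}
Fix an order $m$, a width $\lambda$ and $\alpha<1$. A distribution $\pi(x)\propto\exp\big(\sum_{F\subseteq[n],\,|F|\le m}\phi_F(x_F)\big)$ is \emph{admissible} if $\sum_{F\ni i}\norm{\phi_F}_\infty\le\lambda$ for every $i$, and
\[
\max_i\sum_j I_\pi(j,i)\le\alpha,\qquad \max_j\sum_i I_\pi(j,i)\le\alpha .
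\]
\end{definition}

Both forms of Dobrushin's condition appear in~\cite{DDJ18}, the first in the definition and the second in the proofs. An Ising model with bounded external fields and edge weights $\theta_{ij}$ is admissible if $\sum_j\tanh|\theta_{ij}|\le\alpha$ for all $i$. This covers the Curie--Weiss and grid models in the experiments of~\cite{DDJ18}. Hard constraints must be excluded from any relative-error statement, because stale reads produce forbidden configurations~\cite{DOR16}.

All constants below depend only on $|S|,m,\lambda,\alpha$, and $C$ may change from line to line. With $b=e^{-2\lambda}/|S|$, an admissible model has $\pi_i(a\mid x)\ge b$ and $\pi(x)\ge b^n$.

\begin{definition}[Mixed Differences and Perturbations]
\label{def:perturbation}
Let $f$ be a function of finitely many $S$-valued variables $z_v$. For a set $A$ of indices, $\nabla_A$ denotes a product over $v\in A$ of operators $f\mapsto f|_{z_v=a_v}-f|_{z_v=a'_v}$. Let $\delta_Af$ be the maximum of $|\nabla_Af|$ over all $a_v,a'_v$ and all values of the other variables. In particular $\delta_\emptyset f=\norm f_\infty$. A distribution $\mu=\pi e^u$ is an \emph{$\eps$-perturbation} of $\pi$ if
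\[
\delta_{\{j\}}u+\sum_{k\ne j}\delta_{\{j,k\}}u\le\eps\qquad\text{for every node }j .
\]
\end{definition}

If $\mu$ and $\pi$ are both Ising models, the left side is, up to an absolute constant factor, the $\ell_1$ distance between their parameters at node $j$. In general $u$ also contains interactions of higher order.

\subsection{Modeling Asynchronicity}
\label{sec:asynch}

Algorithm~\ref{alg:hog} follows the stochastic delay model of~\cite{DOR16,DDJ18}. We assume that the pairs $\big(I_t,(\tau_{j,t})_j\big)$ are independent across $t$, and independent of $Y_0$ and of the randomness used to draw values. The delays within one step may be arbitrarily correlated. Their law may depend on $t$ and on $I_t$. We say that the \emph{contention is at most $\tau$} if there are numbers $q_l$ with
\begin{equation}
\label{eq:delay}
\Pr[\tau_{j,t}\ge l\mid I_t=i]\le q_l\quad\text{for all }i,j,t\text{ and }l\ge1,\qquad\quad \sum_{l\ge1}q_l\le\tau .
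\end{equation}
This includes identically distributed delays of mean $\tau$ with arbitrarily heavy tails. It also includes every fixed pattern of delays bounded by $\tau$, such as periodic synchronization. Section~\ref{sec:beyond} treats delays that are correlated over time.

\subsection{Properties of Models Satisfying Dobrushin's Condition}

We use one known result. Write $\Ent_p(f)=\E_p[f\log f]-\E_p[f]\log\E_p[f]$, and let $\Var_i$ be the conditional variance given all nodes but $i$.

\begin{theorem}[Log-Sobolev Inequality, \cite{Mar19,GSS19}]
\label{thm:lsi}
Let $p$ be a positive distribution on $S^n$. Suppose that its one-node conditional probabilities are at least $b'>0$, and that all row and column sums of its influence matrix are at most $\alpha''<1$. Then, for a constant $C'=C'(b',\alpha'')$ and all $f$,
\[
\Ent_p(f^2)\le C'\sum_i\E_p[\Var_i f].
\]
By Herbst's argument it follows that $\log\E_p\big[e^{f-\E_pf}\big]\le C'\sum_i(\delta_{\{i\}}f)^2$.
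\end{theorem}

The first inequality combines approximate tensorization of entropy~\cite[Theorem 4.2]{GSS19} with the log-Sobolev inequality on a single node. Tensorization requires the $\ell_2$ operator norm of the influence matrix to be less than one, and here that norm is at most $\alpha''$.

\section{Bounding the Backward Error of HOGWILD!-Gibbs}
\label{sec:main}

This section proves the main theorem. For $\beta\in[0,1]$, let $\pi^\beta$ be the model with potentials $\beta\phi_F$.

\begin{theorem}[Backward Stability]
\label{thm:main}
There are constants $c,C,C_0>0$ such that the following holds. Let $\pi$ be admissible, and let the contention be at most $\tau$, where $1\le\tau\le cn$. Then the law of $Y_T$ is a $(C\tau/n)$-perturbation of $\pi$ in each of these cases.
\begin{enumerate}[label=(\roman*)]
\item $Y_0\sim\pi$, and $T$ is arbitrary.
\item $Y_0$ is arbitrary, and $T$ is sufficiently large. If no delay exceeds $n$, then $T\ge C\tau n\log n$ suffices.
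\item Every $\pi^\beta$ is admissible, $Y_0$ is uniform, step $t$ uses the conditionals of $\pi^{\beta_t}$ with $\beta_t=\min(1,t/\lceil C_0n\rceil)$, and $T\ge Cn\log(n/\tau)$.
\end{enumerate}
\end{theorem}

The admissibility hypothesis in (iii) is automatic for the Ising models described after Definition~\ref{def:admissible}. Parts (i) and (iii) will follow from Theorem~\ref{thm:analytic}, which bounds the mixed differences of all orders. Part (ii) needs a further argument, given in Section~\ref{sec:start}.

\subsection{Reversing Time}

Let step $t$ use an admissible model $\pi^{(t)}$, and let $\pi^{(0)}$ be the law of $Y_0$, assumed positive for now. From here through Section~\ref{sec:whole}, time runs backward. The configuration $z_s=(z_{j,s})_j$ stands for the value of $Y_{T-s}$, and $p^s=\pi^{(T-s+1)}$. Put $h_0=0$, and for $1\le s\le T$ define
\begin{gather*}
\Lambda^s_i(a,x,v)=\frac{p^s_i(a\mid v)}{p^s_i(a\mid x)},\qquad h_s(z)=\log\frac{p^{s+1}(z_s)}{p^s(z_s)},\\
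g_{s,i}(z)=\E_d\Big[\Lambda^s_i\big(z_{i,s-1},\,z_s,\,(z_{j,\min(s+d_j,T)})_j\big)\Big]-1 .
\end{gather*}
Here $d$ has the law of the delay vector of forward step $T-s+1$, given that this step updates node $i$. Let $Z$ be the \emph{sequential} Gibbs sampler that, at step $s$, picks a uniform node $i_s$ and resamples it according to $p^s$.

\begin{lemma}
\label{lem:reverse}
For every $x$,
\[
\Pr[Y_T=x]=\pi^{(T)}(x)\;\E\Big[\prod_{s=1}^T\big(1+g_{s,i_s}(Z)\big)\,e^{h_s(Z)}\;\Big|\;Z_0=x\Big].
\]
\end{lemma}
\begin{proof}
Fix nodes $i_s$ and a path $z$ such that $z_{s-1}$ and $z_s$ agree outside $i_s$. Since the delays of different steps are independent, the asynchronous sampler follows these nodes and this path with probability
\[
p^{T+1}(z_T)\prod_{s=1}^T\frac1n\,p^s_{i_s}(z_{i_s,s-1}\mid z_s)\,\big(1+g_{s,i_s}(z)\big).
\]
Detailed balance gives $p^s_{i_s}(z_{i_s,s-1}\mid z_s)=p^s_{i_s}(z_{i_s,s}\mid z_{s-1})\,p^s(z_{s-1})/p^s(z_s)$. Moreover,
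\[
p^{T+1}(z_T)\prod_s\frac{p^s(z_{s-1})}{p^s(z_s)}=p^1(z_0)\prod_se^{h_s(z)} .
\]
Substitute these identities and sum over all nodes and all paths with $z_0=x$.
\end{proof}

The functions $g_{s,i}$ need not be small, and they look ahead along $Z$. What helps is that $g_{s,i}$ vanishes if the path does not move after time $s$.

\subsection{A Calculus of Majorants}

We treat all $z_{j,s}$ as independent variables. We also introduce commuting formal symbols $\xi_{s,i}$, called \emph{markers}, with $\xi_{s,i}\xi_{s,i'}=0$ for all $i,i'$, including $i=i'$. The marker $\xi_{s,i}$ will stand for the event $i_s=i$. We work with expressions $F=\sum_MF_M(z)\,\xi^M$, where $M$ ranges over sets of markers with distinct times. Markers are nilpotent. So $e^F$ is always defined, $\log F$ is defined when $F_\emptyset>0$, and the usual identities hold.

\begin{definition}[Majorant]
The \emph{majorant} of $F$ is the ordinary polynomial
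\[
[F]=\sum_{A,M}\delta_A(F_M)\,w^Ay^M ,
\]
with an indeterminate $w_v$ for each variable $z_v$ and an indeterminate $y_{s,i}$ for each marker. It has degree at most one in each indeterminate. We write $\partial_v=\partial/\partial w_v$, and $\preceq$ for coefficientwise inequality.
\end{definition}

\begin{lemma}
\label{lem:calculus}
Majorants obey the following rules.
\begin{enumerate}[label=(\alph*)]
\item $[F+G]\preceq[F]+[G]$ and $[FG]\preceq[F][G]$.
\item $[F|_{z_v=a}]\preceq[F]|_{w_v=0}$ for $a\in S$, and $[F|_{z_v=z_{v'}}]\preceq[F]|_{w_v=w_{v'}}$.
\item Let each of $a,a'$ be a constant or a variable other than $z_v$. Then
\[
[F|_{z_v=a}-F|_{z_v=a'}]\preceq(1+w_a+w_{a'})\,\partial_v[F],
\]
where $w_a$ is the indeterminate of $a$, or $0$ if $a$ is a constant.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to treat functions without markers. Subadditivity is clear. The product bound follows from the Leibniz rule
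\begin{equation}
\label{eq:leibniz}
\nabla_A(FG)=\sum_{B\subseteq A}(\nabla_BF)\big|_{z_{A\setminus B}=a'_{A\setminus B}}\,(\nabla_{A\setminus B}G)\big|_{z_B=a_B}.
\end{equation}
In (b), a substitution cannot increase $\delta_A$ when $A$ avoids the variables involved. For such $A$, changing the two identified variables one at a time gives $\delta_{A\cup\{v'\}}(F|_{z_v=z_{v'}})\le\delta_{A\cup\{v\}}F+\delta_{A\cup\{v'\}}F$.

For (c), first let $a,a'$ be two new variables, and call the difference $H$. Let $A$ be a set of old variables other than $z_v$. Each of $\delta_AH$, $\delta_{A\cup\{a\}}H$ and $\delta_{A\cup\{a'\}}H$ is at most $\delta_{A\cup\{v\}}F$, while $\delta_{A\cup\{a,a'\}}H=0$. The general case follows from (b).
\end{proof}

For an admissible $\pi$, define
\[
\Gamma_k(w)=\sum_{B\ne\emptyset}\gamma_{k,B}\,w^B,\qquad \gamma_{k,B}=\max\ \frac12\sum_{a\in S}\big|\nabla_B\,\pi_k(a\mid\cdot)\big| ,
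\]
with the maximum taken as in Definition~\ref{def:perturbation}. Note that $\gamma_{k,\{j\}}=I_\pi(j,k)$. Let $L_i$ be the majorant of $\pi_i(a\mid v)/\pi_i(a\mid x)$ as a function of the variables $a,x,v$. Let $D_j$ be the sum of the partial derivatives in the indeterminates at node $j$, namely those of $x_j$, of $v_j$, and of $a$ if $j=i$. Put $\alpha'=(1+\alpha)/2$. The next lemma says that Dobrushin's condition survives the inclusion of higher differences, provided that they get small weights.

\begin{lemma}
\label{lem:model}
There is a constant $r\in(0,1/2]$ such that, for every admissible $\pi$ and with all indeterminates set to $r$,
\begin{gather}
\Gamma_k\le\alpha'r,\qquad \sum_k\partial_j\Gamma_k\le\alpha', \label{eq:gamma}\\
\sum_kD_kL_i\le C,\qquad \sum_iD_jL_i\le C,\qquad \sum_{i,k}D_jD_kL_i\le C, \label{eq:L}\\
[\pi_i(a\mid\cdot)]\le C,\qquad\sum_i\partial_j[\pi_i(a\mid\cdot)]\le C. \label{eq:cond}
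\end{gather}
\end{lemma}
\begin{proof}
Let $H_{i,a}(x)=\sum_{F\ni i}\phi_F\big((x^{i\leftarrow a})_F\big)$. We have $\delta_A\phi_F\le2^{|A|}\norm{\phi_F}_\infty$ for $A\subseteq F$, and $\delta_A\phi_F=0$ otherwise. So at $w=1$, $[H_{i,a}]\le3^m\lambda$ and $\sum_i\partial_j[H_{i,a}]\le m3^m\lambda$. Fix $a$, and put
\[
Q_i=\frac1{\pi_i(a\mid\cdot)}=\sum_{a'}e^{H_{i,a'}-H_{i,a}} .
\]
Lemma~\ref{lem:calculus}(a) gives $[Q_i]\le C$ and $\sum_i\partial_j[Q_i]\le C$ at $w=1$. Since $1\le Q_i\le1/b$, at $w=r_0\le1$ we have $[1-bQ_i]\le1-b+bCr_0$. This is at most $1-b/2$ for a small constant $r_0$. The series $\pi_i(a\mid\cdot)=b\sum_{l\ge0}(1-bQ_i)^l$ now gives \eqref{eq:cond} at $r_0$.

The indicator that a variable takes a given value has majorant $1+w$. Expanding over the value of the variable $a$ therefore gives $L_i\le C$ and $\sum_iD_jL_i\le C$ at $r_0$. Any polynomial $Q$ with nonnegative coefficients satisfies $\sum_v\partial_vQ(r_0/2)\le2Q(r_0)/r_0$. So \eqref{eq:L} and \eqref{eq:cond} hold for all $r\le r_0/2$.

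Finally, $\Gamma_k\preceq\sum_a[\pi_k(a\mid\cdot)]$. Separating the linear terms, we get
\[
\Gamma_k(r)\le\alpha r+C(r/r_0)^2,\qquad\sum_k\partial_j\Gamma_k(r)\le\alpha+Cr/r_0 .
\]
Hence \eqref{eq:gamma} holds for a small constant $r$.
\end{proof}

Fix this $r$. A constant $K$ will be chosen in Lemma~\ref{lem:step}. The \emph{base point} is the point where all $w_v=r$ and all $y_{s,i}=K/n$. For a set $\cV$ of variables or markers, let $D_\cV$ be the sum of the corresponding partial derivatives. Define
\[
\norm F=[F],\qquad\norm F_\cV=D_\cV[F],\qquad\text{both evaluated at the base point.}
\]
By Lemma~\ref{lem:calculus}(a),
\begin{equation}
\label{eq:algebra}
\norm{FG}\le\norm F\norm G,\qquad\norm{FG}_\cV\le\norm F_\cV\norm G+\norm F\norm G_\cV .
\end{equation}
We write $\norm F_{j,t}$ for $\cV=\{z_{j,t}\}$, and $\norm F_{\xi_{s,i}}$ for a single marker. We write $\norm F_j=\sum_t\norm F_{j,t}$ for the set of all variables at node $j$. For a function $u$ of one configuration,
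\begin{equation}
\label{eq:rooted}
\norm u_j=\sum_{A\ni j}r^{|A|-1}\delta_Au\ \ge\ r\Big(\delta_{\{j\}}u+\sum_{k\neq j}\delta_{\{j,k\}}u\Big).
\end{equation}

\subsection{Integrating Out One Step}

For $0\le t\le T$, set $Z_s=z_s$ for $s\le t$, and let the chain $Z$ continue from $z_t$ after time $t$. Define
\[
U_t=\log\E\Big[\prod_{s\le t}\Big(1+\sum_i\xi_{s,i}\,g_{s,i}(Z)\Big)\prod_{s>t}\big(1+g_{s,i_s}(Z)\big)\prod_{s\ge t}e^{h_s(Z)}\Big].
\]
It involves only variables and markers of time at most $t$. By nilpotency and Lemma~\ref{lem:reverse},
\begin{equation}
\label{eq:ends}
U_T=h_T+\sum_{s,i}\xi_{s,i}\,g_{s,i},\qquad U_0(x)=\log\frac{\Pr[Y_T=x]}{\pi^{(T)}(x)} .
\end{equation}

Fix $t\ge1$, and abbreviate $p_{k,a}=p^t_k(a\mid z_{t-1})$. Let $F^\circ$ be the result of setting $\xi_{t,\cdot}=0$ and $z_t=z_{t-1}$ in $F$. Let $F^{k,a}$ be the result of setting $\xi_{t,\cdot}=0$ and $z_t=z_{t-1}^{k\leftarrow a}$. Put
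\[
\cP F=\frac1n\sum_{k,a}p_{k,a}F^{k,a},\qquad \Delta_{k,a}=U_t^{k,a}-U_t^\circ,\qquad\psi_{k,a}=(\text{coefficient of }\xi_{t,k}\text{ in }U_t)^{k,a}.
\]
Now condition on step $t$ choosing node $k$ and value $a$. In $e^{U_t}$, the factor $1+\sum_i\xi_{t,i}g_{t,i}$ must be replaced by $1+g_{t,k}$. This amounts to adding the coefficient of $\xi_{t,k}$ to the part free of $\xi_{t,\cdot}$, and the result is $e^{U_t^{k,a}}(1+\psi_{k,a})$. Hence
\begin{equation}
\label{eq:recursion}
U_{t-1}=h_{t-1}+U_t^\circ+\log(1+X),\qquad X=\frac1n\sum_{k,a}p_{k,a}\big(e^{\Delta_{k,a}}(1+\psi_{k,a})-1\big).
\end{equation}
The size of this step is measured by
\[
\zeta_t=\max_k\norm{U_t}_{\xi_{t,k}},\qquad\eta_t=\zeta_t+\max_k\norm{U_t}_{k,t}.
\]
Write $\norm F_{\cV|k}$ for $D_\cV\partial_{k,t}[F]$ at the base point.

The next lemma is the heart of the proof. It splits $U_t$ into an explicit part $G$ and a remainder $R$. Apart from source terms coming from $G$, the dependence of $R$ on the past does not grow, and its dependence on the present contracts.

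\begin{lemma}[One Step]
\label{lem:step}
There are constants $K,\eta_*,C$ with the following property. Suppose that $\eta_t\le\eta_*$. Write $U_t=R+G$, where $G$ involves only variables of time at most $t$ and markers of time less than $t$. Let $R'=U_{t-1}-h_{t-1}-G^\circ$.
\begin{enumerate}[label=(\alph*)]
\item If $\cV$ is a single marker of time less than $t$, or a single variable of time less than $t-1$, then
\[
\norm{R'}_\cV\le\norm R_\cV+\frac Cn\sum_k\norm G_{\cV|k}.
\]
\item If $\cV$ is the set of all variables at node $j$, then
\[
\norm{R'}_j\le\norm R_j-\frac1n\norm R_{j,t}+\frac{\alpha'}n\max_k\norm R_{k,t}
+\frac Cn\Big(\sum_k\norm G_{j|k}+\max_k\norm G_{k,t}+\eta_t^2+\zeta_t\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $D=D_\cV$, $\eta=\eta_t$ and $\zeta=\zeta_t$. Until $K$ is chosen, no constant depends on it. For a polynomial $Q$, let $Q^\circ$ be the result of setting $y_{t,\cdot}=0$ and $w_{\cdot,t}=w_{\cdot,t-1}$. In both cases $D(Q^\circ)=(DQ)^\circ$. Let $\bar R=R|_{\xi_{t,\cdot}=0}$. At the base point, define
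\[
A_k=\norm{\bar R}_{\cV|k},\qquad B_k=\norm G_{\cV|k},\qquad M_k=D\frac{\partial[R]}{\partial y_{t,k}},\qquad
\iota_k=Dw_{k,t-1}+\sum_a\norm{p_{k,a}}_\cV .
\]
In case (a), all $\iota_k$ vanish. In case (b), $\sum_k\iota_k\le C$ by \eqref{eq:cond}. By \eqref{eq:recursion},
\[
R'=\cP R+(\cP G-G^\circ)+\mathrm{Rem},
\]
where
\[
\mathrm{Rem}=\big(\log(1+X)-X\big)+\frac1n\sum_{k,a}p_{k,a}\Big(\big(e^{\Delta_{k,a}}-1-\Delta_{k,a}\big)+e^{\Delta_{k,a}}\psi_{k,a}\Big).
\]

\emph{The linear term.} Apply \eqref{eq:leibniz} to each marker coefficient of $\sum_ap_{k,a}R^{k,a}$. The term $B=\emptyset$ is a convex combination of the numbers $\nabla_AR^{k,a}$. For $B\ne\emptyset$, the weights $\nabla_Bp_{k,a}$ sum to zero over $a$. So that term is at most $\gamma_{k,B}\max_{a,a'}\delta_{A\setminus B}(R^{k,a}-R^{k,a'})$ in absolute value. The bounds in Lemma~\ref{lem:calculus}(b,c) do not depend on the constants $a,a'$, and they give
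\[
\Big[\sum_ap_{k,a}R^{k,a}\Big]\preceq\big([\bar R]|_{w_{k,t}=0}\big)^\circ+\Gamma_k(w_{\cdot,t-1})\,\big(\partial_{k,t}[\bar R]\big)^\circ .
\]
Since $[\bar R]$ is affine in $w_{k,t}$, averaging over $k$ yields
\[
[\cP R]\preceq[\bar R]^\circ+\frac1n\sum_k\big(\Gamma_k-w_{k,t-1}\big)\big(\partial_{k,t}[\bar R]\big)^\circ .
\]
Apply $D$ and evaluate at the base point. We have $\norm{\bar R}_\cV=\norm R_\cV-\frac Kn\sum_kM_k$, so \eqref{eq:gamma} gives
\begin{equation}
\label{eq:linear}
\norm{\cP R}_\cV\le\norm R_\cV-\frac Kn\sum_kM_k-\frac{(1-\alpha')r}n\sum_kA_k+\frac1n\sum_k\big(D\Gamma_k-Dw_{k,t-1}\big)\norm{\bar R}_{k,t}.
\end{equation}
In case (a), the last sum is zero. In case (b), it is at most
\[
\alpha'\max_k\norm R_{k,t}-\norm{\bar R}_{j,t}\ \le\ \alpha'\max_k\norm R_{k,t}-\norm R_{j,t}+\frac Kn\sum_kM_k .
\]
As $n\ge2$, in both cases we keep a negative term $-\frac K{2n}\sum_kM_k$.

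\emph{The source term.} Lemma~\ref{lem:calculus}(b,c) gives, for every $F$,
\begin{equation}
\label{eq:diff}
[F^{k,a}-F^\circ]\preceq(1+w_{k,t-1})\big(\partial_{k,t}[F]\big)^\circ .
\end{equation}
With \eqref{eq:cond} and \eqref{eq:algebra}, this implies
\begin{equation}
\label{eq:source}
\norm{\cP G-G^\circ}_\cV\le\frac Cn\sum_k\big(B_k+\iota_k\norm G_{k,t}\big).
\end{equation}

\emph{The nonlinear term.} By \eqref{eq:diff} and Lemma~\ref{lem:calculus}(b),
\[
\norm{\Delta_{k,a}}\le2\eta,\quad\norm{\psi_{k,a}}\le\zeta\le\eta,\quad\norm{\Delta_{k,a}}_\cV\le\iota_k\eta+2(A_k+B_k),\quad\norm{\psi_{k,a}}_\cV\le M_k .
\]
For $\eta\le1$, we may expand the exponentials and use \eqref{eq:algebra} to get
\[
\norm X\le C\eta,\qquad\norm X_\cV\le\frac Cn\sum_k(\iota_k\eta+A_k+B_k+M_k).
\]
Take $\eta_*\le1$ small enough that $\norm X\le1/2$. Then $\norm{\log(1+X)-X}_\cV\le2\norm X\norm X_\cV$. Dropping the subscripts $k,a$, we also have
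\[
\norm{e^\Delta-1-\Delta+e^\Delta\psi}\le C(\eta^2+\zeta),\qquad
\norm{e^\Delta-1-\Delta+e^\Delta\psi}_\cV\le C\big(\eta\norm\Delta_\cV+\norm\psi_\cV\big).
\]
Altogether, for a constant $C_1$ that does not depend on $K$,
\begin{equation}
\label{eq:rem}
\norm{\mathrm{Rem}}_\cV\le\frac{C_1}n\sum_k\Big(\iota_k(\eta^2+\zeta)+\eta A_k+\eta B_k+M_k\Big).
\end{equation}
Choose $K=2C_1$, and require also $\eta_*\le(1-\alpha')r/C_1$. The terms in $M_k$ and $A_k$ in \eqref{eq:rem} are then absorbed by the negative terms in \eqref{eq:linear}. Adding \eqref{eq:linear}, \eqref{eq:source} and \eqref{eq:rem} proves both parts.
\end{proof}

\subsection{Integrating Out the Whole Run}
\label{sec:whole}

From now on $K$ is fixed. For $t\ge s$, let $g^t_{s,i}$ be $g_{s,i}$ on the path stopped at time $t$, that is, with $z_{t'}$ replaced by $z_t$ for all $t'>t$. Then $g^s_{s,i}=0$ and $g^T_{s,i}=g_{s,i}$. The explicit part of $U_t$ will be
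\[
G_t=\sum_{s\le t}\sum_i\xi_{s,i}\,g^t_{s,i}.
\]
It contains no marker of time $t$. It satisfies $G_t^\circ=G_{t-1}$, $G_T=U_T-h_T$ and $G_0=0$. The delays enter the induction only through the following lemma.

\begin{lemma}[Outstanding Reads]
\label{lem:reads}
For all nodes $i,j,k$ and all times $t\ge1$,
\begin{gather}
\sum_{k'}\norm{g^t_{s,i}}_{k',t}\le Cq_{t-s}\qquad\text{for }s<t, \label{eq:read1}\\
\norm{G_t}_{k,t}\le\frac{C\tau}n,\qquad\sum_{k'}\norm{G_t}_{j|k'}\le\frac{C\tau}n, \label{eq:read2}\\
\sum_{s\le t}\sum_{i'}\norm{g_{s,i'}-g^t_{s,i'}}_j\le C\tau . \label{eq:read3}
\end{gather}
\end{lemma}
\begin{proof}
Fix the delay vector $d$ first. Then $1+g^t_{s,i}$ arises from $\Lambda^s_i(a,x,v)$ by substituting for each argument a variable at the same node. If $s<t$, the variable $z_{k,t}$ occurs only in the place of $v_k$, and only if $d_k\ge t-s$. By Lemma~\ref{lem:calculus}(b), $\partial_{k,t}[g^t_{s,i}]$ is dominated by $\one\{d_k\ge t-s\}\,D_kL_i$, after the same substitution. Averaging over $d$ with \eqref{eq:delay} gives
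\[
\norm{g^t_{s,i}}_{k,t}\le q_{t-s}\,D_kL_i(r),\qquad\norm{g^t_{s,i}}_{j|k}\le q_{t-s}\,D_jD_kL_i(r).
\]
Now \eqref{eq:read1} follows from \eqref{eq:L}. So does \eqref{eq:read2}, since each marker has weight $K/n$ and $\sum_lq_l\le\tau$.

For fixed $d$, the functions $g_{s,i}$ and $g^t_{s,i}$ differ only in the arguments $v_k$ with $d_k\ge t-s+1$. Change these arguments one at a time, apply Lemma~\ref{lem:calculus}(b,c) to each change, and average over $d$. This gives
\[
\norm{g_{s,i}-g^t_{s,i}}_j\le q_{t-s+1}\Big(2D_jL_i(r)+(1+2r)\sum_kD_jD_kL_i(r)\Big).
\]
Summing over $i$ and $s$ and using \eqref{eq:L} proves \eqref{eq:read3}.
\end{proof}

We can now bound the mixed differences of all orders. Let
\[
\gamma=\frac{1-\alpha'}2,\qquad\eps_s=\max_j\norm{h_s}_j,\qquad E_t=\sum_{s=t}^T\Big(1-\frac\gamma n\Big)^{s-t}\eps_s .
\]
The numbers $E_t$ measure the discounted effect of the initial law and of changes in the model.

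\begin{theorem}[All Orders]
\label{thm:analytic}
There are constants $c_0,C_2>0$ such that the following holds. Suppose that $\tau\le c_0n$ and $E_t\le c_0$ for all $t$. Then the law of $Y_T$ is $\pi^{(T)}e^u$, where
\[
\max_j\sum_{A\ni j}r^{|A|-1}\delta_Au\le E_0+\frac{C_2\tau}n .
\]
\end{theorem}
\begin{proof}
Let $R_t=U_t-G_t$ and $N_t=\max_j\norm{R_t}_j$. We prove by downward induction on $t$ that
\begin{equation}
\label{eq:induction}
N_t\le E_t+\frac{C_2\tau}n,\qquad\text{and}\qquad\eta_{t'}\le\eta_*\ \text{ for all }t<t'\le T .
\end{equation}
This holds at $t=T$, because $R_T=h_T$. At $t=0$ it gives the theorem, by \eqref{eq:ends} and \eqref{eq:rooted}. Assume \eqref{eq:induction} for some $t\ge1$. The constants $C$ below do not depend on $C_2$ or on $c_0\le1$.

\emph{Step 1: markers.} Let $\cV=\{\xi_{t,i}\}$. For each $t'>t$, apply Lemma~\ref{lem:step}(a) at time $t'$ with $G=G_{t'}$. The functions $h_s$ contain no markers. So \eqref{eq:read1} gives
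\[
\norm{R_{t'-1}}_\cV\le\norm{R_{t'}}_\cV+\frac{Cq_{t'-t}}n,\qquad\norm{R_T}_\cV=0 .
\]
Sum over $t'$. Since $G_t$ does not contain $\xi_{t,i}$, we obtain $\zeta_t\le C\tau/n$.

\emph{Step 2: past variables.} Let $\cV=\{z_{j,s'}\}$ with $s'<t$. For each $t'>t$, apply Lemma~\ref{lem:step}(a) at time $t'$, now with the fixed choice $G=G_t$. This $G$ contains no variable of time $t'$, so $G^\circ=G$ and the source term vanishes. Also $h_{t'-1}$ does not involve $z_{j,s'}$. Hence $\norm{U_{t'-1}-G_t}_\cV\le\norm{U_{t'}-G_t}_\cV$, and therefore
\[
\norm{R_t}_{j,s'}\le\norm{U_T-G_t}_{j,s'}=\frac Kn\sum_{s\le t}\sum_i\norm{g_{s,i}-g^t_{s,i}}_{j,s'} .
\]
The equality holds because $h_T$ and the $g_{s,i}$ with $s>t$ involve only variables of time at least $t$. Summing over $s'<t$ and using \eqref{eq:read3}, we get
\begin{equation}
\label{eq:present}
\norm{R_t}_{j,t}\ge\norm{R_t}_j-\frac{C\tau}n .
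\end{equation}

\emph{Step 3: contraction.} By Step 1 and \eqref{eq:read2}, $\eta_t\le N_t+C\tau/n$. Provided that this is at most $\eta_*$, we may apply Lemma~\ref{lem:step}(b) at time $t$ with $G=G_t$. Using Step 1, \eqref{eq:read2} and \eqref{eq:present}, we find a constant $C_3$ with
\[
\norm{R_{t-1}}_j\le\eps_{t-1}+\Big(1-\frac1n\Big)\norm{R_t}_j+\frac{\alpha'}nN_t+\frac{C_3}n\Big(N_t^2+\frac\tau n\Big).
\]
Set $C_2=C_3/\gamma$. By \eqref{eq:induction}, $N_t\le(1+C_2)c_0$. Choose $c_0$ so small that this forces $\eta_t\le\eta_*$ and $C_3N_t\le\gamma$. Since $1-\alpha'=2\gamma$,
\[
N_{t-1}\le\eps_{t-1}+\Big(1-\frac\gamma n\Big)N_t+\frac\gamma n\cdot\frac{C_2\tau}n\le E_{t-1}+\frac{C_2\tau}n .
\]
This is \eqref{eq:induction} at time $t-1$.
\end{proof}

\subsection{Forgetting the Initial Configuration}
\label{sec:start}

We return to forward time. A coupling shows that two runs eventually agree with high probability. To turn this into a relative error bound at every configuration, we must also control the event that they disagree. A crude estimate is enough for this.

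\begin{lemma}
\label{lem:crude}
Let all steps use an admissible $\pi$, and let $1\le\tau\le cn$ for a small constant $c$. There is an integer $T_1\le Cn\log n$ such that, for all $T\ge T_1$ and all $x$,
\[
\Pr[Y_T=x\mid\text{the run up to time }T-T_1]\le n^{C\tau}\,\pi(x).
\]
\end{lemma}
\begin{proof}
Let $P_i$ be the kernel that resamples node $i$ from $\pi_i$, and let $P=\frac1n\sum_iP_i$. These are positive semidefinite contractions of $L^2(\pi)$ that preserve means. We first recall a standard consequence of the log-Sobolev inequality; compare~\cite{DS96}. If $f\ge0$ and $\E_\pi f=1$, Jensen's inequality gives $\Ent_\pi(f^2)\ge\norm f_2^2\log\norm f_2^2$. By Theorem~\ref{thm:lsi},
\[
\norm{Pf}_2^2\le\langle f,Pf\rangle_\pi\le\norm f_2^2\Big(1-\frac{\log\norm f_2^2}{Cn}\Big).
\]
So $P$ multiplies $\log\norm f_2^2$ by at most $1-1/(Cn)$, and no $P_i$ increases it. For $f_x=\one_{\{x\}}/\pi(x)$, its initial value is at most $n\log(1/b)$.

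Let $T_1\ge n\log(1/b)$ be a sufficiently large constant multiple of $n\log n$, rounded up. Consider a product of kernels $P$ and $P_i$ with at least $T_1/2$ factors $P$. Split it as $Q_1Q_2$, with at least $T_1/4-1$ factors $P$ in each part. Then, for all $x_0$,
\begin{equation}
\label{eq:uniform}
\frac{(Q_1Q_2)(x_0,x)}{\pi(x)}=\langle Q_1^*f_{x_0},Q_2f_x\rangle_\pi\le e .
\end{equation}

Let $J_{ij}=4\sum_{F\supseteq\{i,j\}}\norm{\phi_F}_\infty$ for $i\ne j$, and $J_{ii}=0$. Its row and column sums are at most $4m\lambda$. Changing node $j$ changes $\log\pi_i(a\mid\cdot)$ by at most $J_{ij}$. The value read for node $j$ at step $t$ can differ from $Y_{j,t-1}$ only if $I_{t-l}=j$ for some $1\le l\le\tau_{j,t}$. Use $e^s\le1+Cs$ on $[0,4m\lambda]$ and average over the delays. The probability of any given write at step $t$ is then at most its sequential probability times $1+C\sum_{l<t}q_lJ_{I_t,I_{t-l}}$. With $x_0=Y_{T-T_1}$, the probability in the lemma is therefore at most
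\[
\E\Big[\prod_{T-T_1<t\le T}\Big(1+C\sum_{l<t}q_lJ_{I_t,I_{t-l}}\Big)\cdot\big(P_{I_{T-T_1+1}}\cdots P_{I_T}\big)(x_0,x)\Big],
\]
where the expectation is over the last $T_1$ nodes.

Expand the product as a sum over sets $B$ of times and lags $(l_t)_{t\in B}$. Integrating from the latest time downward gives $\E\prod_{t\in B}J_{I_t,I_{t-l_t}}\le(4m\lambda/n)^{|B|}$. So the terms with a given $B$ have total weight at most $(C\tau/n)^{|B|}$. In each term, condition on the nodes $I_t$ and $I_{t-l_t}$ for $t\in B$. At least $T_1-2|B|$ steps remain, and each of them averages to $P$.

By \eqref{eq:uniform}, the sets with $|B|\le T_1/4$ contribute at most $e\,\pi(x)(1+C\tau/n)^{T_1}$. For small $c$, the other sets contribute at most $2^{T_1}(Cc)^{T_1/4}\le e^{-T_1}\le b^n\le\pi(x)$. The sum is at most $n^{C\tau}\pi(x)$.
\end{proof}

\begin{prevproof}{Theorem}{thm:main}
In case (i), all $h_s$ vanish. Theorem~\ref{thm:analytic} and \eqref{eq:rooted} give the claim.

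In case (iii), let $t_0=\lceil C_0n\rceil$. Then $\eps_s\le3^m\lambda/t_0$ for $s>T-t_0$, and $\eps_s=0$ otherwise. So $E_t\le3^m\lambda/(\gamma C_0)\le c_0$ if $C_0$ is large, and $E_0\le c_0e^{-\gamma(T-t_0)/n}$. The last expression is at most $\tau/n$ once $T\ge t_0+\frac n\gamma\log(n/\tau)$. Theorem~\ref{thm:analytic} again gives the claim.

In case (ii), let $Y'$ be a second run with $Y'_0\sim\pi$. Let $\mu$ and $\mu'$ be the laws of $Y_T$ and $Y'_T$. By (i), $\log(\mu'/\pi)$ has oscillation at most $C\tau$, so $\mu'\ge e^{-C\tau}\pi$. It suffices to prove
\begin{equation}
\label{eq:ratio}
\max_x\Big|\frac{\mu(x)}{\mu'(x)}-1\Big|\le n^{-2},
\end{equation}
because $\log(\mu/\mu')$ then adds at most $8/n\le8\tau/n$ to the sum in Definition~\ref{def:perturbation}.

As in~\cite{DOR16}, give the two runs the same nodes and delays, and couple each pair of draws optimally. Let $\rho_t=\max_i\Pr[Y_{i,t}\ne Y'_{i,t}]$ for $t\ge1$, and $\rho_t=1$ for $t\le0$. Then
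\[
\rho_t\le\Big(1-\frac1n\Big)\rho_{t-1}+\frac1n\max_i\sum_jI_\pi(j,i)\,\E\big[\rho_{t-1-\tau_{j,t}}\mid I_t=i\big].
\]
Hence $\bar\rho=\limsup_t\rho_t$ satisfies $\bar\rho\le\alpha(\bar\rho+q_l)$ for every $l$. Since $q_l\to0$, we get $\bar\rho=0$. This proves \eqref{eq:ratio} for all large $T$.

Suppose now that no delay exceeds $n$. Choose a constant $\kappa>0$ with $\kappa\le1-\alpha e^\kappa$. Induction gives $\rho_t\le e^{-\kappa t/n}$. If the runs agree at all times in $[T-T_1-n,\,T-T_1]$, they agree from then on. On the complementary event we apply Lemma~\ref{lem:crude} to each run. Thus
\[
|\mu(x)-\mu'(x)|\le n(n+1)\,e^{-\kappa(T-T_1-n)/n}\,n^{C\tau}\,\pi(x).
\]
Since $\pi\le e^{C\tau}\mu'$, this implies \eqref{eq:ratio} for $T\ge C\tau n\log n$.
\end{prevproof}

\section{Answering Arbitrary Queries Using HOGWILD! Gibbs Sampling}
\label{sec:queries}

In this section $\mu=\pi e^u$ is the law of $Y_T$ in any of the cases of Theorem~\ref{thm:main}, and $\eps=C\tau/n$ is the bound given there. We decrease $c$, if necessary, so that $\eps$ is below a small constant. The dynamics plays no further role. We first show that the output is itself a high-temperature model.

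\begin{corollary}[The Output Model]
\label{cor:model}
For all $i$, $a$ and $x$,
\[
e^{-\eps}\le\frac{\mu_i(a\mid x)}{\pi_i(a\mid x)}\le e^{\eps} .
\]
Every row sum and every column sum of the matrix $|I_\mu(j,i)-I_\pi(j,i)|$ is at most $C\tau/n$. In particular, $\mu$ satisfies both Dobrushin conditions with parameter $\alpha+C\tau/n\le\alpha'$, and
\[
\Ent_\mu(f^2)\le C\sum_i\E_\mu[\Var_if]\qquad\text{for all }f .
\]
\end{corollary}
\begin{proof}
Fix $i$ and $a_0\in S$. Let $p=\pi_i(\cdot\mid x)$ and $v_a=u(x^{i\leftarrow a})-u(x^{i\leftarrow a_0})$. Then
\[
\mu_i(a\mid x)=\frac{p_ae^{v_a}}{\sum_{a'}p_{a'}e^{v_{a'}}}=:p_a+\Phi_a(p,v).
\]
The oscillation of $v$ is at most $\eps$, which gives the first claim. The map $\Phi$ is smooth on the product of the simplex and $[-1,1]^S$, and $\Phi(p,0)=0$. For $\norm v_\infty\le\eps$, it is therefore $C\eps$-Lipschitz in $p$ and $C$-Lipschitz in $v$. For $j\ne i$, changing $x_j$ moves $p$ by at most $I_\pi(j,i)$ in total variation, and moves each $v_a$ by at most $\delta_{\{i,j\}}u$. So
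\[
|I_\mu(j,i)-I_\pi(j,i)|\le C\big(\eps\,I_\pi(j,i)+\delta_{\{i,j\}}u\big).
\]
Sum over $i$ or over $j$. The last claim follows from Theorem~\ref{thm:lsi} applied to $\mu$.
\end{proof}

Thus the dependencies that asynchrony creates between non-adjacent nodes have total influence $O(\tau/n)$ at each node. Moreover, the log-Sobolev inequality is the hypothesis of the higher-order concentration theorem in~\cite[Theorem 1.5]{GSS19}. That theorem now applies directly to asynchronous samples, with constants that do not depend on $\tau$.

Next we consider inference given evidence. The error does not depend on how much evidence there is, or on how unlikely it is.

\begin{corollary}[Conditional Queries]
\label{cor:evidence}
For all disjoint $A,B\subseteq[n]$ and all $x$,
\[
\Big|\log\frac{\mu(x_A\mid x_B)}{\pi(x_A\mid x_B)}\Big|\le\frac{C|A|\tau}n .
\]
\end{corollary}
\begin{proof}
By the chain rule, we may assume that $|A|=1$. We use Dobrushin's comparison argument~\cite{Dob68}. Run the sequential Gibbs samplers of $\mu(\cdot\mid x_B)$ and $\pi(\cdot\mid x_B)$ with the same nodes and optimally coupled draws. Take a stationary law of the pair, and let $e_i$ be its probability of disagreement at $i\notin B$. Stationarity and the first claim of Corollary~\ref{cor:model} give
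\[
e_i\le C\eps+\sum_{j\notin B}I_\pi(j,i)\,e_j .
\]
Hence $\max_ie_i\le C\eps/(1-\alpha)$. Both probabilities in the statement are at least $be^{-\eps}$, so this additive bound implies the relative one.
\end{proof}

Finally, we return to the question of~\cite{DDJ18} about functions of all the variables.

\begin{corollary}[All Events and All Functions]
\label{cor:events}
For every nonempty event $\mathcal E\subseteq S^n$,
\[
\Big|\log\frac{\mu(\mathcal E)}{\pi(\mathcal E)}\Big|\le C\,\frac\tau{\sqrt n}\sqrt{\log\frac1{\pi(\mathcal E)}}+C\,\frac{\tau^2}n .
\]
In particular, $e^{-C\tau}\pi\le\mu\le e^{C\tau}\pi$. If $\tau\le\sqrt n$, then every $f:S^n\to\mathbb R$ satisfies
\[
|\E_\mu f-\E_\pi f|\le\frac{C\tau}{\sqrt n}\sqrt{\Var_\pi f}.
\]
\end{corollary}
\begin{proof}
Let $\bar u=\E_\pi u$. By Theorem~\ref{thm:lsi}, $\log\E_\pi e^{s(u-\bar u)}\le\sigma^2s^2$ for all real $s$, where $\sigma=C\tau/\sqrt n$. Since $\E_\pi e^u=1$, we have $-\sigma^2\le\bar u\le0$. Put $L=\log(1/\pi(\mathcal E))$, which we may assume is positive.

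For $s>1$, H\"older's inequality gives $\mu(\mathcal E)\le\pi(\mathcal E)\exp(L/s+\sigma^2s)$. For $s>0$, two applications of Jensen's inequality give
\[
\log\frac{\mu(\mathcal E)}{\pi(\mathcal E)}\ge\E_\pi[u\mid\mathcal E]\ge\bar u-\frac1s\log\E_\pi\big[e^{-s(u-\bar u)}\mid\mathcal E\big]\ge-\sigma^2-\frac Ls-\sigma^2s .
\]
Take $s=1+\sqrt L/\sigma$ in the first bound and $s=\sqrt L/\sigma$ in the second. The absolute log-ratio is then at most $2\sigma\sqrt L+\sigma^2$. The pointwise bound follows from $L\le n\log(1/b)$.

Finally, $\E_\mu f-\E_\pi f$ is the covariance of $f$ and $e^u$ under $\pi$, and $\Var_\pi(e^u)\le e^{4\sigma^2}-1$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Going Beyond Independent Delays}
\label{sec:beyond}

Suppose that the delays are at most $\tau\le cn$ and are independent of the sampler's own randomness, but are otherwise arbitrarily correlated over time. Given the whole array of delays, the assumptions of Section~\ref{sec:asynch} hold. So Theorem~\ref{thm:main} applies conditionally, with the same explicit bounds on $T$ for every array.

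The bound $\delta_{\{j\}}u\le\eps$ says that $\frac\mu\pi(x)\le e^\eps\frac\mu\pi(x')$ whenever $x$ and $x'$ differ only at $j$. This inequality is linear in $\mu$, so it survives averaging over the delays. It is the only property of $u$ used in the first claim of Corollary~\ref{cor:model} and in Corollaries~\ref{cor:evidence} and~\ref{cor:events}. Those statements therefore hold for the unconditional law as well.

\section{A Matching Lower Bound}
\label{sec:lower}

The rate $\tau/n$ is attained by a very simple Ising model. Let $n$ be even, and split the nodes into pairs, one of which is $\{1,2\}$. Let $\pi$ have no external field and an edge of weight $\theta$ on each pair, where $\tanh\theta=\alpha\in(0,1)$.

\begin{theorem}[Optimality]
\label{thm:lower}
Let all delays equal an integer $1\le\tau\le n$, and let $Y_0\sim\pi$. For all large $T$, the law $\mu$ of $Y_T$ satisfies
\[
\E_\mu[x_1x_2]\le\alpha-\frac{\alpha(1-\alpha^2)\tau}{2n},\qquad\max_x\big|\mu_1(x_2\mid x)-\pi_1(x_2\mid x)\big|\ge\frac{\alpha(1-\alpha^2)\tau}{4n}.
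\]
\end{theorem}
\begin{proof}
An update copies the value read from the partner node with probability $\alpha$, and otherwise writes a uniform sign. Condition on the sequence of updated nodes. Form a tree whose vertices are the two initial values of nodes $1,2$ and all writes to these nodes. Join the two initial values to each other, and join each write to the value that it read. Two vertices at distance $d$ have correlation $\alpha^d$, and the two final values are at odd distance.

If the last writes to nodes $1$ and $2$ are at most $\tau$ steps apart, then neither read the other, so their distance is at least $3$. As $T\to\infty$, the probability of this event tends to $1-(1-1/n)^\tau>\tau/(2n)$. This proves the first inequality. The second follows because $\pi_1(x_2\mid x)=(1+\alpha)/2$ for every $x$, while the $\mu$-average of $\mu_1(x_2\mid x)$ is $(1+\E_\mu[x_1x_2])/2$.
\end{proof}

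The example has two further uses. Let $f(x)$ be the average of $x_ix_j$ over the $n/2$ pairs. First, suppose that $\sqrt n\ll\tau\le cn$. By Theorem~\ref{thm:lsi} and Corollary~\ref{cor:model}, $f$ has fluctuations $O(n^{-1/2})$ under both $\pi$ and $\mu$, while its two means differ by $\Omega(\tau/n)$. So the total variation distance between $\mu$ and $\pi$ tends to one, although $\mu$ is an $O(\tau/n)$-perturbation of $\pi$.

Second, a bound on the unconditional mean delay cannot replace our assumptions. Toss one coin at the start of the run. With probability $1/n$ let all delays be $n$, and otherwise let them all be $0$. Every delay has mean one. By Theorem~\ref{thm:lower} and Markov's inequality, for large $T$ the event $\{f\le\alpha-\alpha(1-\alpha^2)/4\}$ has probability $\Omega(1/n)$ under the output law. By Hoeffding's inequality, it has probability $e^{-\Omega(n)}$ under $\pi$. So the conclusion of Corollary~\ref{cor:events} fails by an exponential factor.

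\end{document}
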